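# Inactive Bounds Can Stall a Globally Convergent Evolution Strategy on the Sphere Function in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diouane, Gratton, and Vicente proved that evolution strategies with sufficient decrease reach stationarity under constraints, provided that certain limit directions are dense. They implemented the method with the updates of CMA-ES. We show that the convergence result cannot be made unconditional for this method, even for minimizing $\|x\|^2$ subject to bounds that are inactive on the whole initial level set.

We analyze their projection approach in exact arithmetic, with the published parameters, no search step, ties broken by index, and the standard CMA-ES updates computed from the ranked Gaussian samples. In every sufficiently large dimension, and from an open set of starting points, one coordinate of the iterates can stay forever within any prescribed distance of its initial value, so that no limit point is stationary. This has positive probability for every initial step size, and probability tending to one as the initial step size grows. Only $O(\log k)$ of the first $k$ iterations of such a run succeed.

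The same holds for the barrier approach on a smooth quasiconvex function with one inactive linear constraint, when infeasible points are ordered by their violation.

**Keywords:** Evolution strategies, CMA-ES, non-convergence, sufficient decrease, projection, extreme barrier function, bound and linear constraints.

## 1 Introduction

This paper concerns derivative-free methods for the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n,\tag{1}$$

where $\Omega$ is a polyhedron and $f$ is evaluated only at feasible points.

Diouane, Gratton, and Vicente [6, 7] equipped evolution strategies (ES's) with a sufficient decrease test. When the weighted mean of the best offspring fails the test, the iterate is kept and the step size $\sigma_k$ is reduced. When it passes, $\sigma_k$ may be reset to the value $\sigma_k^{\rm ES}$ maintained by the underlying ES. Constraints are handled in [7] by an extreme barrier or by projection. An extension to noisy problems is given in [8].

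The main result of [7], Theorem 2.1 there, gives Clarke stationarity at the limit of a subsequence of unsuccessful iterations with vanishing step sizes. Besides conditions on the lengths of the recombined directions, it assumes that their normalized limits are dense in the unit sphere. This is an assumption on the run of the algorithm. The solvers of [7] draw their directions from the nondegenerate Gaussian distributions of CMA-ES [14], so one may hope that their runs reach stationarity almost surely, at least on smooth, strongly convex problems. We show that this fails on the sphere function with bound constraints, for the algorithm specified in Section 2 and all sufficiently large $n$.

Several non-convergence results are known for related methods. Audet [2] showed by examples that the theory of pattern search is tight. The closest work is that of Huang and Zhang [15]. They prove that probabilistic direct search fails with positive probability on convex functions when the number of directions is below the threshold of [12]. Premature convergence of elitist ES's is studied in [11, 17], and the effect of linear and conical constraints on step-size adaptation in [1, 5, 18]. In these randomized settings, failure comes from step sizes that shrink too fast. On the positive side, Gissler proved linear convergence for CMA-ES on ellipsoidal functions [9], and local linear convergence with high probability for a step-size adaptive ES [10].

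In our example the parameters are the recommended ones, the whole covariance matrix is adapted, and the step size is reset to arbitrarily large values infinitely often. We know of no earlier counterexample for this algorithm.

The failure comes from the reset. During a run of unsuccessful iterations, $\sigma_k^{\rm ES}$ is updated but not used, so it receives no feedback. While $\sigma_k$ is large, the constraints bias the selection to one side. Biased selection makes $\sigma_k^{\rm ES}$ grow geometrically, as is known for linear functions [4]. The next success then starts a longer run of failures, much like integrator windup in control. Almost all iterations end up at scales unrelated to the level set. At those scales the covariance matrix loses a direction faster than the remaining iterations can restore it.

Section 2 states the algorithm, the problems, and the result. Section 3 studies the CMA-ES updates at large step sizes, and Section 4 follows the whole run. Section 5 discusses the scope of the example. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[x]_j$ for the $j$-th coordinate of $x$.

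## 2 A globally convergent evolution strategy and two problems on which it stalls

### 2.1 The algorithm

Let $f_\Omega$ equal $f$ on $\Omega$ and $+\infty$ elsewhere. Let $\Psi$ be the projection onto $\Omega$ in the projection approach, and the identity in the barrier approach. As in [7, Section 4.2], take

$$\lambda=4+\lfloor3\log n\rfloor,\qquad\mu=\lfloor\lambda/2\rfloor,\qquad d_{\min}=10^{-10},\qquad d_{\max}=10^{10}.$$

The weights $\omega_1,\dots,\omega_\mu$ sum to one and are proportional to $\tilde\omega_i=\log\frac{\lambda+1}2-\log i$. Put $\omega_i=0$ for $i>\mu$, and $\mu_w=1/\sum_i\omega_i^2$. The CMA-ES constants [14] are

$$c_\sigma=\frac{\mu_w+2}{n+\mu_w+5},\qquad d_\sigma=1+c_\sigma+2\max\Big\{0,\sqrt{\tfrac{\mu_w-1}{n+1}}-1\Big\},\qquad c_c=\frac{4+\mu_w/n}{n+4+2\mu_w/n},$$

$$c_1=\frac2{(n+1.3)^2+\mu_w},\qquad c_\mu=\min\Big\{1-c_1,\frac{2(\mu_w-2+1/\mu_w)}{(n+2)^2+\mu_w}\Big\}.$$

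We also write

$$c_0=1-c_1-c_\mu,\qquad\alpha_\sigma=\sqrt{c_\sigma(2-c_\sigma)\mu_w},\qquad\alpha_c=\sqrt{c_c(2-c_c)\mu_w},$$

as well as $\chi_n=\mathbb E\|N(0,I)\|\le\sqrt n$ and $\ell(t)=\min\{d_{\max},\max\{d_{\min},t\}\}$.

**Algorithm 2.1 The method of [7] with the updates of [14]**

**Initialization:** Choose $x_0\in\Omega$ and $\sigma_0,\sigma_0^{\rm ES}>0$. Set $C_0=I$ and $p_0=q_0=0$.

**For $k=0,1,\dots$:**

1. **Offspring Generation:** Draw independent $z_k^1,\dots,z_k^\lambda\sim N(0,I)$ and set
$$u_k^i=C_k^{1/2}z_k^i,\qquad d_k^i=\frac{\ell(\|u_k^i\|)}{\|u_k^i\|}\,u_k^i,\qquad y_{k+1}^i=\Psi(x_k+\sigma_kd_k^i).$$

2. **Parent Selection:** Rank the offspring by increasing $f_\Omega$. Order infeasible offspring by increasing constraint violation, and break all remaining ties by index. Let $W_k^i=\omega_j$ if offspring $i$ has rank $j$, and set $x_{k+1}^{trial}=\sum_iW_k^iy_{k+1}^i$.

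3. **Imposing Sufficient Decrease:** If $f_\Omega(x_{k+1}^{trial})\le f(x_k)-10^{-4}\sigma_k^2$, the iteration is successful: $x_{k+1}=x_{k+1}^{trial}$ and $\sigma_{k+1}=\max\{\sigma_k,\sigma_k^{\rm ES}\}$. Otherwise $x_{k+1}=x_k$ and $\sigma_{k+1}=0.9\sigma_k$.

4. **ES Updates:** With $\bar z_k=\sum_iW_k^iz_k^i$ and $X_k=\sum_iW_k^iz_k^i(z_k^i)^\top$, set
$$\begin{aligned}
p_{k+1}&=(1-c_\sigma)p_k+\alpha_\sigma\bar z_k,\\
\sigma_{k+1}^{\rm ES}&=\sigma_k^{\rm ES}\exp\big(\tfrac{c_\sigma}{d_\sigma}(\|p_{k+1}\|/\chi_n-1)\big),\\
q_{k+1}&=(1-c_c)q_k+h_k\alpha_cC_k^{1/2}\bar z_k,\\
C_{k+1}&=b_kC_k+c_1q_{k+1}q_{k+1}^\top+c_\mu C_k^{1/2}X_kC_k^{1/2}.
\end{aligned}$$
Here $b_k=c_0+(1-h_k)c_1c_c(2-c_c)$, and $h_k$ is the indicator of
$$\|p_{k+1}\|<\sqrt{1-(1-c_\sigma)^{2(k+1)}}\,\big(1.4+\tfrac2{n+1}\big)\chi_n.$$

The paper [7] performs Step 4 at every iteration and refers to [14] for its formulas. We apply those formulas to the ranked Gaussian samples, so scaling and projection affect them only through the ranking. The optional search step of [7] is disabled.

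### 2.2 The problems and the result

**Problem P (projection approach).** Let $f(x)=\|x\|^2$ and $\Omega=[-1,\infty)\times[-1,1]^{n-1}$. The $\ell_1$- and $\ell_2$-projections both clip each coordinate.

**Problem B (barrier approach).** Let $\Omega=\{x:[x]_1\le1\}$ and $f(x)=\psi(\|x\|^2)$. Here $\psi$ is $C^\infty$ and nondecreasing, with $\psi(t)=t$ for $t\le1/2$ and $\psi(t)=1$ for $t\ge1$.

Let $\mathcal B=\{x:\|x\|\le1/2\}$. Both problems have the following properties.

- **(H1)** $f_\Omega(x)=\|x\|^2$ on $\mathcal B$, and $f_\Omega>1/4$ outside $\mathcal B$.
- **(H2)** For $x\in\mathcal B$ and any $v$, $[\Psi(v)]_j$ lies between $[x]_j$ and $[v]_j$. Moreover, $\Psi(v)=v$ if either $v$ or $\Psi(v)$ is in $\mathcal B$.

A run started in $\mathcal B$ stays there. In Problem B the constraint therefore has slack at least $1/2$, and Algorithm 3.1 of [7] would add no positive generators.

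**Theorem 2.1** *There is an $n_0$ such that the following holds for Algorithm 2.1 on Problems P and B whenever $n\ge n_0$. Let $x_0\in\mathcal B$ and $0<\epsilon\le[x_0]_1/2$. Let $\mathcal S(\epsilon)$ be the event that*

*(a) $|[x_k]_1-[x_0]_1|\le\epsilon$ for all $k$, and every offspring $y$ has $f_\Omega(y)\ge([x_0]_1-\epsilon)^2$;*

*(b) $\max_i|[d_k^i]_1|/\|d_k^i\|$ and $1/\sigma_k^{\rm ES}$ tend to zero exponentially fast;*

*(c) infinitely many iterations are successful, but only $O(\log k)$ of the first $k$.*

*Then $\mathbb P(\mathcal S(\epsilon))>0$ for all $\sigma_0,\sigma_0^{\rm ES}>0$. Moreover, $\mathbb P(\mathcal S(\epsilon))\to1$ as $\sigma_0=\sigma_0^{\rm ES}\to\infty$.*

On $\mathcal S(\epsilon)$, every limit point is interior to $\Omega$ and has a nonzero gradient. For $x_0=e_1/2$ we have $\|x_k-x_0\|^2=\|x_k\|^2-[x_k]_1+1/4\le\epsilon$, so the entire run stays arbitrarily close to its starting point. The positive probability statement covers the initial step sizes prescribed in [7].

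## 3 The ES updates at large step sizes

In this section, asymptotic notation refers to $n\to\infty$ and is uniform in the state of the algorithm. All statements are for $n$ sufficiently large. Riemann sums give $\sum_i\tilde\omega_i\sim\mu$ and $\sum_i\tilde\omega_i^2\sim2\mu$. Hence

$$\mu_w\sim\frac\lambda4,\quad c_\sigma\sim\frac{\mu_w}n,\quad d_\sigma\to1,\quad c_c\sim\frac4n,\quad c_1\sim\frac2{n^2},\quad c_\mu\sim\frac{2\mu_w}{n^2},\quad\frac{\alpha_\sigma}{c_\sigma}\sim\sqrt{2n}.\tag{2}$$

Also $c_0\le b_k\le c_0+O(n^{-3})$. The only property of $h_k\in\{0,1\}$ that we use is that $h_k=0$ when $\|p_{k+1}\|\ge1.45\sqrt n$. We write $\mathbb E_k$ for expectation given the samples of the iterations before $k$.

The *sign ranking* puts the samples with $[d^i]_1\le0$ first, in the order of their indices, and then the others by increasing $[d^i]_1$. Both problems satisfy:

- **(H3)** If $x_k\in\mathcal B$ and $\sigma_k|[d_k^i]_j|>2$ for all $i,j$, then Step 2 produces the sign ranking.

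Indeed, in Problem P the first group is projected to vertices, where $f=n$. The second group has $f=[x_k+\sigma_kd_k^i]_1^2+n-1>n$. In Problem B the first group has $f_\Omega=1$ and the second is infeasible.

### 3.1 Moments of the selected samples

Fix a positive definite $C$, drop the index $k$, and let $\nu=C^{1/2}e_1/\sqrt{C_{11}}$. This is a unit vector, and $[u]_1=\sqrt{C_{11}}\,\nu^\top z$.

Because directions are rescaled, a small $[d]_1$ need not mean a small $\nu^\top z$. We control this uniformly in $C$ by an inequality of Landau and Shepp [16]. Let $G$ be the standard normal distribution function, $\xi$ a standard Gaussian vector, and $Q$ a closed convex set. Then

$$\mathbb P(\xi\in Q)\ge G(1)\quad\Longrightarrow\quad\mathbb P(\xi\in sQ)\ge G(s)\quad\text{for all }s\ge1.\tag{3}$$

This also follows from Gaussian isoperimetry [3]. The set $Q$ contains the unit ball, so $sQ$ contains the $(s-1)$-neighborhood of $Q$.

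**Lemma 3.1** *Let $z\sim N(0,I)$ be conditioned on $Z=\nu^\top z>0$. Let $D=D(z)$ be the first coordinate of the rescaled direction, $F$ its distribution function, and $U=F(D)$. Then $U$ is uniform on $(0,1)$, and $\mathbb E[Z^2\mathbf 1_{U\le v}]\le(10v)^3$ for all $v>0$.*

**Proof.** Each level set of $D$ lies in the union of a hyperplane and two conical surfaces, so $F$ is continuous and $U$ is uniform. Since $\mathbb EZ^2=1$, we may assume $v\le1/10$.

Choose $D_v$ with $F(D_v)=v$. Write $z=Z\nu+\xi$, where $\xi$ is standard Gaussian in $\nu^\perp$ and independent of $Z$. For $t>0$, let

$$Q_t=\{\xi\in\nu^\perp:D(t\nu+\xi)\ge D_v\},\qquad R(t)=\mathbb P(\xi\notin Q_t).$$

We have $D(t\nu+\xi)=t\sqrt{C_{11}}\,\ell(\|u\|)/\|u\|$ with $u=C^{1/2}(t\nu+\xi)$. The function $\ell(r)/r$ is continuous and nonincreasing, so $Q_t$ is closed and convex. The function $\ell$ is nondecreasing, so $Q_{st}\supseteq sQ_t$ for $s\ge1$.

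Now $\mathbb ER(Z)=v$, while $\mathbb P(Z\le10v)\ge6.8v$ and $6.8(1-G(1))>1$. Thus $R(t_0)\le1-G(1)$ for some $t_0\in(0,10v]$. By (3), $R(t)\le1-G(t/(10v))$ for $t\ge10v$. The density of $Z$ is less than one, so

$$\mathbb E[Z^2R(Z)]\le(10v)^3\Big(\frac13+\int_0^\infty s^2(1-G(s))\,ds\Big).$$

The integral equals $\frac13\sqrt{2/\pi}$. ■

**Lemma 3.2** *Under the sign ranking, there is an absolute constant $c>0$ such that*

$$\big\|\mathbb E\bar z+\sqrt{2/\pi}\,\nu\big\|=O\Big(\frac{\log\lambda}\lambda\Big),\qquad\|\mathbb EX-I\|=O\Big(\frac{\log\lambda}\lambda\Big),\qquad\nu^\top(\mathbb EX)\nu\le1-\frac c\lambda.$$

**Proof.** Let $J$ be the number of samples with $\nu^\top z^i\le0$, and let $r=\max\{\mu-J,0\}$. Exactly $r$ positive samples are selected. Their total weight is $\Theta=\sum_{i=\mu-r+1}^\mu\omega_i$.

With $H=(\lambda+1)/2$, we have $(H-i)/H\le\tilde\omega_i\le(H-i)/i$. It follows that $\Theta\asymp r^2/\lambda^2$, where for $r>\mu/2$ the upper bound comes from $\Theta\le1$. Since $J$ is binomial with parameters $\lambda$ and $1/2$, we have $\mathbb Er^2\asymp\lambda$ and $\mathbb Er^5=O(\lambda^{5/2})$. In particular, $\mathbb E\Theta\asymp1/\lambda$.

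Condition on the signs. The weights of the negative samples are then fixed. These samples contribute $-(1-\Theta)\sqrt{2/\pi}\,\nu$ to the mean of $\bar z$, and $(1-\Theta)I$ to the mean of $X$.

For any unit vector $w$, symmetry shows that each $(w^\top z^i)^2$ is still $\chi^2_1$ distributed. The maximum over $i$ thus has mean $O(\log\lambda)$. The contributions of the positive samples therefore have norm $O(\Theta\log\lambda)$, which proves the first two estimates.

For the third, suppose $r\ge1$. The number $J'=\lambda-J$ of positive samples satisfies $J'\ge\lambda/2$ and $J'>r$. A positive sample is selected exactly when its variable $U$ is below $V$, the $r$-th smallest of the other $J'-1$ uniform variables. We have

$$\mathbb EV^3=\frac{r(r+1)(r+2)}{J'(J'+1)(J'+2)}\le\frac{6r^3}{J'^3}.$$

By Lemma 3.1, the sum of $(\nu^\top z^i)^2$ over the selected positive samples has conditional mean at most $6000r^3/J'^2$. Each of their weights is at most $\Theta$. Consequently

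$$\nu^\top(\mathbb EX)\nu\le1-\mathbb E\Theta+O(\mathbb Er^5/\lambda^4)=1-\mathbb E\Theta+O(\lambda^{-3/2}).\qquad■$$

### 3.2 The covariance matrix

The next lemmas allow the sign ranking to be *imposed* at an iteration, by a decision made before sampling. Call iteration $k$ *regular* if the sign ranking is imposed and $\|p_k\|\ge1.5\sqrt n$. Let $I_k=0$ for regular iterations and $I_k=1$ for all others, whose ranking may be arbitrary.

To account for the path $q_k$, define $A_k=C_k+q_kq_k^\top/n$.

**Lemma 3.3** *There are absolute constants $c',K>0$ such that, with*

$$\gamma=\frac{c'}{n^2},\qquad\Gamma=\frac{K\log\lambda}{n^2},\qquad g=\frac{K\sqrt{\lambda\log\lambda}}n,$$

*one has*

$$\begin{aligned}
\mathbb E_k[A_{k+1}]_{11}&\le e^{-c_1-2\gamma+gI_k}[A_k]_{11},\\
\mathbb E_k\operatorname{tr}A_{k+1}&\le e^{-c_1+\Gamma+gI_k}\operatorname{tr}A_k,\\
\mathbb E_k\operatorname{tr}C_{k+1}^{-1}&\le e^{c_1+\Gamma+gI_k}\operatorname{tr}C_k^{-1}.
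\end{aligned}$$

*Furthermore, $\log\det C_{k+1}-\log\det C_k\ge n\Delta_k$. The $\Delta_k$ are i.i.d., their law depends only on $n$, and $\mathbb E\Delta_k>-c_1-\gamma/2$.*

**Proof.** Fix $w\ne0$ and put

$$a=w^\top C_kw,\qquad s=\frac{w^\top q_k}{\sqrt n},\qquad\hat w=\frac{C_k^{1/2}w}{\sqrt a},\qquad\zeta=\max_i|\hat w^\top z_k^i|.$$

Let $V=w^\top A_kw=a+s^2$ and $\eta=\alpha_c/\sqrt n=O(\sqrt\lambda/n)$. Primes denote values at iteration $k+1$. Since $2|s|\sqrt a\le V$,

$$s'^2\le(1-c_c)^2s^2+h_kV(\eta\zeta+\eta^2\zeta^2).$$

The coefficient of $s'^2$ in $V'$ is $1+nc_1$. By (2), $(1+nc_1)(1-c_c)^2\le1-1/n$. Thus

$$V'\le a\big(c_0+O(n^{-3})+c_\mu\hat w^\top X_k\hat w\big)+(1-1/n)s^2+2h_kV(\eta\zeta+\eta^2\zeta^2).\tag{4}$$

For any ranking, $\hat w^\top X_k\hat w\le\zeta^2$ and $\mathbb E_k\zeta^2=O(\log\lambda)$. Hence $\mathbb E_kV'\le V(1+O(\sqrt{\lambda\log\lambda}/n))$.

At a regular iteration, $h_k=1$ requires $\alpha_\sigma\max_i\|z_k^i\|\ge0.04\sqrt n$. As $\alpha_\sigma\to0$, this has probability at most $\lambda e^{-n/2}$. By Cauchy–Schwarz, the last term of (4) has mean $O(n^{-3})V$. Since $c_0\ge1-1/n$, we obtain

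$$\mathbb E_kV'\le V\big(1-c_1+c_\mu(\hat w^\top(\mathbb E_kX_k)\hat w-1)+O(n^{-3})\big).$$

Now apply Lemma 3.2, noting that $c_\mu/\lambda\asymp n^{-2}$. The choice $w=e_1$ has $\hat w=\nu$ and gives the first inequality. Summing over $w=e_1,\dots,e_n$ gives the second.

For the third, use

$$C_{k+1}\succeq C_k^{1/2}(c_0I+c_\mu X_k)C_k^{1/2}.\tag{5}$$

This gives $\operatorname{tr}C_{k+1}^{-1}\le c_0^{-1}\operatorname{tr}C_k^{-1}$, which suffices when $I_k=1$. Moreover,

$$(c_0I+c_\mu X_k)^{-1}\preceq c_0^{-1}I-c_\mu c_0^{-2}X_k+c_\mu^2c_0^{-3}X_k^2.$$

Convexity of the matrix square gives $X_k^2\preceq\sum_i\|z_k^i\|^2z_k^i(z_k^i)^\top$, whose mean is $\lambda(n+2)I$. At a regular iteration, Lemma 3.2 therefore yields

$$\mathbb E_k(c_0I+c_\mu X_k)^{-1}\preceq\big(1+c_1+O(n^{-2}\log\lambda)\big)I,$$

and the third inequality follows.

Finally, $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$. By (5), we may take

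$$\Delta_k=\log c_0+\tfrac1n\log\big(1+c_\mu\min_i\|z_k^i\|^2\big).$$

Using $\mathbb E\min_i\|z_k^i\|^2\ge n-\sqrt{2n\lambda}$ and $\log(1+t)\ge t-t^2/2$, we get

$$\mathbb E\Delta_k\ge-c_1-O\big(c_\mu\sqrt{\lambda/n}+nc_\mu^2\big)=-c_1-o(n^{-2}).\qquad■$$

### 3.3 The evolution path

We now show that the sign ranking makes $p_k$ long, however ill-conditioned the covariance matrix is.

**Lemma 3.4** *Let $m=n^2$. Start from any positive definite $C_0$, any $q_0$, and any $p_0$ with $\|p_0\|\le n^7$. If the sign ranking is imposed at iterations $0,\dots,m-1$, then*

$$\mathbb P(\|p_m\|<1.5\sqrt n)\le n^{-3}.$$

**Proof.** Put $m_1=\lceil n\lambda^{-1/2}\rceil$, $m_2=\lceil n\lambda^{-3/4}\rceil$, and $k_0=m-m_2$. Let $w_k$ be the unit vector along $C_k^{-1/2}q_k$, or $e_1$ if $q_k=0$. The variables $\zeta_k=\max_i|w_k^\top z_k^i|$ are i.i.d., and $\mathbb Ee^{\zeta_k^2/4}\le\sqrt2\lambda$.

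Recall that $\lambda\ge3\log n$. Gaussian tail bounds and Markov's inequality show that, with probability $1-O(n^{-4})$, for all $k<m$ and $i\ne j$,

$$\big|\|z_k^i\|^2-n\big|\le n^{2/3},\qquad|(z_k^i)^\top z_k^j|\le n^{2/3},\qquad|p_k^\top z_k^i|\le\lambda\|p_k\|,$$

and also $\sum_{k=m-2m_1}^{m-1}\zeta_k^2\le16m_1\log\lambda$. The pathwise estimates below are made on this event. On it,

$$\|\bar z_k\|^2=(1+o(1))\frac n{\mu_w},\qquad\|X_k\|_F^2=(1+o(1))\frac{n^2}{\mu_w}.\tag{6}$$

*Step 1: an upper bound on $p_k$.* We have $2\alpha_\sigma\lambda\|p_k\|\le\frac{c_\sigma}2\|p_k\|^2+4\mu_w\lambda^2$. With (6), this gives $\|p_{k+1}\|^2\le(1-c_\sigma)\|p_k\|^2+O(\lambda^3)$. Hence

$$\|p_k\|=O(\lambda\sqrt n)\qquad(m/2\le k\le m).\tag{7}$$

*Step 2: the rank-one term is small.* Let $\theta_k=c_1\|C_k^{-1/2}q_k\|^2$ and $\tilde\theta_k=c_1\|C_k^{-1/2}q_{k+1}\|^2$. By (6),

$$\tilde\theta_k\le(1-c_c)^2\theta_k+2\alpha_c\zeta_k\sqrt{c_1\theta_k}+O(c_1).$$

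The middle term is at most $c_c\theta_k+2\mu_wc_1\zeta_k^2$. Therefore $\tilde\theta_k\le c_0(\theta_k+\varepsilon_k)$, where $0\le\varepsilon_k=O(\lambda(1+\zeta_k^2)/n^2)$.

Since $C_{k+1}\succeq c_0C_k+c_1q_{k+1}q_{k+1}^\top$, the Sherman–Morrison formula gives

$$\theta_{k+1}\le\frac{\tilde\theta_k}{c_0+\tilde\theta_k}\le T(\theta_k+\varepsilon_k),\qquad T(\theta)=\frac\theta{1+\theta}.$$

The map $T$ is increasing and 1-Lipschitz, and its $j$-fold iterate is at most $1/j$. Thus, for $k_0\le k<m$,

$$\tilde\theta_k\le\frac1{m_1}+\sum_{j=k-m_1}^k\varepsilon_j=O\Big(\frac{\sqrt\lambda\log\lambda}n\Big).$$

*Step 3: the direction of the bias barely moves.* By Step 2 and (6), for $k_0\le k<m$,

$$C_{k+1}=b_kC_k^{1/2}(I+H_k)C_k^{1/2},\qquad H_k\succeq0,\qquad\|H_k\|_F=O\Big(\frac{\sqrt\lambda\log\lambda}n\Big).$$

Put $S=C_k^{1/2}$, $S_+=(C_{k+1}/b_k)^{1/2}$, and $R=(S_+-S)S^{-1}$. From $S_+^2-S^2=SH_kS$ we obtain

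$$R+S_+^{-1}RS=S_+^{-1}SH_k.$$

Take the Frobenius inner product with $R$. We have $\operatorname{tr}(R^\top S_+^{-1}RS)\ge0$. Also $\|S_+^{-1}S\|\le1$, because $S^2\preceq S_+^2$. Hence $\|R\|_F\le\|H_k\|_F$.

Let $\nu_k$ be the unit vector along $C_k^{1/2}e_1$. Since $S_+e_1=(I+R)Se_1$, we get $\|\nu_{k+1}-\nu_k\|\le2\|H_k\|_F$. Summing,

$$\|\nu_k-\nu_{k_0}\|=O(\lambda^{-1/4}\log\lambda)=o(1)\qquad(k_0\le k<m).\tag{8}$$

*Step 4: the length of $p_m$.* Let $\xi_k=\bar z_k-\mathbb E_k\bar z_k$. Define $\tilde p_{k_0}=0$ and $\tilde p_{k+1}=(1-c_\sigma)\tilde p_k+\alpha_\sigma\xi_k$. Then

$$p_m=(1-c_\sigma)^{m_2}p_{k_0}+\alpha_\sigma\sum_{k=k_0}^{m-1}(1-c_\sigma)^{m-1-k}\mathbb E_k\bar z_k+\tilde p_m.$$

The first term is $o(\sqrt n)$ by (7), since $c_\sigma m_2\asymp\lambda^{1/4}$. The second is $-\sqrt{4n/\pi}\,\nu_{k_0}+o(\sqrt n)$ by (2), (8), and Lemma 3.2. The same decomposition at intermediate times, with (7), shows that $\|\tilde p_k\|=O(\lambda\sqrt n)$. Next,

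$$\|\tilde p_m\|^2=\alpha_\sigma^2\sum_{k=k_0}^{m-1}(1-c_\sigma)^{2(m-1-k)}\|\xi_k\|^2+2\alpha_\sigma\sum_{k=k_0}^{m-1}(1-c_\sigma)^{2(m-k)-1}\tilde p_k^\top\xi_k.$$

The first term is $(1+o(1))n$, by (6) and $\|\mathbb E_k\bar z_k\|\le1$. In the second, insert the indicators of $\|\tilde p_k\|\le\lambda^2\sqrt n$. They equal one on our event, and the result is a sum of martingale differences on the whole probability space.

For martingale differences $Y_k$, Burkholder's inequality [13] gives $\|\sum Y_k\|_{L^{20}}^2=O(\sum\|Y_k\|_{L^{20}}^2)$. For any $v$ determined before iteration $k$, we have $\mathbb E_k|v^\top\xi_k|^{20}=O(\lambda)\|v\|^{20}$. Since $\alpha_\sigma\sqrt{m_2}=O(\lambda)$, the modified second term has $L^{20}$ norm $O(\lambda^4\sqrt n)$. Likewise, $\nu_{k_0}^\top\tilde p_m$ has $L^{20}$ norm $O(\lambda^2)$.

With probability $1-O(n^{-4})$, their absolute values are therefore at most $n^{3/4}$ and $n^{1/4}$. We conclude that $\|p_m\|^2=(1+4/\pi+o(1))n$. Since $1+4/\pi>2.27>1.5^2$, the lemma follows. ■

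## 4 Asymptotic behavior of the iterates

Regular iterations shrink the relative variance of the first coordinate at a rate of order $\gamma$. The other iterations may undo this at the much larger rate $g$. We will show that they make up a fraction of at most about $\phi=\gamma/(2g)$.

We have $\phi\asymp1/(n\sqrt{\lambda\log\lambda})$ and $\Gamma/c_\sigma\asymp\log\lambda/(n\lambda)=o(\phi)$. Choose $n_0$ so that, for $n\ge n_0$, the lemmas of Section 3 hold and

$$\frac{40\Gamma}{c_\sigma}+\frac2{n^2}\le\frac\phi2,\qquad\gamma\le\Gamma,\qquad\max\{\phi,\Gamma,c_\sigma,d_\sigma-1\}\le0.01.\tag{9}$$

We also require $c_\sigma\ge1/n$ and $\alpha_\sigma\lambda<\sqrt n$. From now on $n\ge n_0$ and $\delta>0$ are fixed, and constants may depend on both. Put

$$\kappa_k=\operatorname{tr}C_k\,\operatorname{tr}C_k^{-1},\qquad\tau_k^2=\frac{[C_k]_{11}}{\operatorname{tr}C_k},\qquad\bar\sigma=\frac{\delta\,d_{\min}}{4d_{\max}^2}.$$

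Call iteration $k$ *small* if $\delta\le\|x_k\|\le1/2$ and $\sigma_k\le\bar\sigma/\sqrt{\kappa_k}$.

**Lemma 4.1** *Given the past, a small iteration is successful with probability at least $0.09^\lambda$, whatever ranking is used.*

**Proof.** With probability at least $1-G(1)-1/16>0.09$, a sample satisfies

$$x_k^\top u\le-\sqrt{x_k^\top C_kx_k}\qquad\text{and}\qquad\|u\|\le4\sqrt{\operatorname{tr}C_k}.$$

Since $x_k^\top C_kx_k\ge\delta^2/\operatorname{tr}C_k^{-1}$, its direction satisfies $x_k^\top d\le-\delta d_{\min}/(4\sqrt{\kappa_k})\le-\sigma_kd_{\max}^2$. Hence

$$\|x_k+\sigma_kd\|^2\le\|x_k\|^2-\sigma_k^2d_{\max}^2.$$

If all $\lambda$ samples have this property, then (H1), (H2), and convexity show that the trial point is accepted. ■

### 4.1 Runs that start from a large step size

We now allow a more general initial state. Call it *$L$-charged* if

$$x_0\in\mathcal B,\quad[x_0]_1\ge2\delta,\quad\sigma_0=e^L\le\sigma_0^{\rm ES},\quad q_0=0,\quad\|p_0\|\le n^2L,\quad L^{-3}I\preceq C_0\preceq L^3I.$$

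The iteration counter in the definition of $h_k$ may have any initial value.

**Proposition 4.1** *As $L\to\infty$, $\mathbb P(\mathcal S(\delta))\to1$ uniformly over $L$-charged states.*

**Proof.** Write $t_k=k+L$, and call iteration $k$ *large* if $\sigma_k\ge t_k^4\sqrt{\kappa_k}$. We analyze the auxiliary process in which the sign ranking is imposed exactly at the large iterations. Let $N_k=\sum_{j<k}I_j$ count its irregular iterations.

*Step 1: four events of probability tending to one.*

**(E1)** For all $k,i,j$, one has $t_k^{-2}\le|[u_k^i]_j|/\sqrt{[C_k]_{jj}}\le t_k$.

This fails with probability at most $2n\lambda\sum_kt_k^{-2}\to0$. Since $[C_k]_{jj}\ge1/\operatorname{tr}C_k^{-1}$, it implies

$$\frac{|[d_k^i]_j|}{\|d_k^i\|}\ge\frac1{t_k^3\sqrt{\kappa_k}},\qquad\frac{|[d_k^i]_1|}{\|d_k^i\|}\le t_k^3\tau_k.\tag{10}$$

At large iterations we get $\sigma_k|[d_k^i]_j|\ge Ld_{\min}>2$ once $L$ is large. By (H3) and induction, the auxiliary process then coincides with Algorithm 2.1 on (E1).

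**(E2)** For all $k$,

$$\tau_k^2\le L^8e^{-3\gamma k/2+gN_k},\qquad\kappa_k\le n^2L^8e^{2\Gamma k+2gN_k}.$$

The three inequalities of Lemma 3.3 give three nonnegative supermartingales, such as $[A_k]_{11}e^{(c_1+2\gamma)k-gN_k}$. By the maximal inequality, each stays below $L$ times its initial value with probability at least $1-1/L$.

By the strong law, $\sum_{j<k}\Delta_j\ge-(c_1+\gamma/2)k-\log L$ for all $k$, with probability tending to one. In that case

$$\operatorname{tr}C_k\ge(\det C_k)^{1/n}\ge L^{-4}e^{-(c_1+\gamma/2)k}.$$

These bounds and $C_k\preceq A_k$ give (E2).

**(E3)** For no $k$ are the $\lceil\sqrt{t_k}\rceil$ iterations starting at $k$ all small and unsuccessful.

By Lemma 4.1, this fails with probability at most $\sum_k(1-0.09^\lambda)^{\sqrt{t_k}}\to0$.

For the last event, recall that $m=n^2$. Call $j\ge m$ *exceptional* if $\|p_{j-m}\|\le n^7$, iterations $j-m,\dots,j-1$ are large, and $\|p_j\|<1.5\sqrt n$.

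**(E4)** For all $k$, at most $t_k/n^2$ indices $j\le k$ have $\|p_j\|>n^7$, and at most $t_k/n^2$ indices $j\le k$ are exceptional.

For the first count, summing the recursion for $p_j$ gives

$$c_\sigma\sum_{j\le k}\|p_j\|\le\|p_0\|+\alpha_\sigma\sum_{j\le k}\max_i\|z_j^i\|.$$

By the strong law, the right side is at most $2n^2t_k$ for all $k$, with probability tending to one. The count is then at most $2t_k/n^4$.

For the second count, apply Lemma 3.4 to the process continued from time $j-m$ with the sign ranking always imposed. It shows that $j$ is exceptional with probability at most $n^{-3}$, given the past at time $j-m$. Split the indices $m\le j\le k$ into residue classes modulo $m$, each of size at most $t_k/m$. By the Azuma–Hoeffding inequality, a class contains more than $t_k/(mn^2)$ exceptional indices with probability exponentially small in $t_k$. The sum of these probabilities over the classes and over $k$ tends to zero.

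In the rest of the proof we assume (E1)–(E4) and take $L$ large. We prove by induction that

$$N_j\le\phi t_j\quad\text{for all }j.\tag{11}$$

This holds for $j=0$. Suppose that it holds for all $j\le k$.

*Step 2: consequences up to time $k$.* From (E2) and $g\phi=\gamma/2$,

$$\kappa_j\le e^{4\Gamma t_j}\quad(j\le k),\qquad\qquad t_j^3\tau_j\le r_j:=t_j^3L^4e^{-\gamma j/4}\quad(L\le j\le k).\tag{12}$$

Note that $\sum_{j\ge L}r_j\to0$ as $L\to\infty$.

The quantity $\|p_i\|/\chi_n-1$ is at least $1/2$ when $i$ is regular, and is always at least $-1$. By (9), for $j\le k$,

$$\log\sigma_j^{\rm ES}\ge L+\frac{c_\sigma}{d_\sigma}\Big(\frac j2-\frac32(N_j+1)\Big)\ge\frac{c_\sigma t_j}3.\tag{13}$$

A successful iteration has $\sigma_j\le50$, because $f\ge0$ and $f(x_j)\le1/4$. For $j<L$ we have $\sigma_j\ge0.9^je^L\ge e^{0.8L}$, so there is no success before time $L$. By (H2), (10), and (12),

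$$\sum_{j\le k}|[x_{j+1}-x_j]_1|\le50\,d_{\max}\sum_{j\ge L}r_j\le\frac\delta2.\tag{14}$$

In particular, $\|x_j\|\ge\delta$ for $j\le k$.

*Step 3: the successes are far apart.* Let $s<s'\le k$ be consecutive successful iterations. The reset and (13) give

$$50\ge\sigma_{s'}\ge0.9^{\,s'-s-1}e^{c_\sigma t_s/3}.$$

Since $3\log(10/9)<1/3$, for large $L$ this implies

$$t_{s'}\ge(1+2c_\sigma)t_s.\tag{15}$$

Divide $\{0,\dots,k\}$ into *cycles* by cutting after each success. By (15), there are $O(\log t_k)$ cycles, and their last indices $s$ satisfy

$$\sum_st_s\le\Big(2+\frac1{2c_\sigma}\Big)t_k\le\frac{t_k}{c_\sigma}.\tag{16}$$

*Step 4: few iterations are irregular.* Consider a cycle with last index $s$. Within it, the step size decreases by the factor $0.9$ at each iteration. Its *tail* is the final interval of indices on which $\sigma_j<t_s^4e^{2\Gamma t_s}$. By (12), all iterations of the cycle outside the tail are large.

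By (12) and (14), the iterations of the cycle with $\sigma_j\le\bar\sigma e^{-2\Gamma t_s}$ are small. By (E3), there are at most $\lceil\sqrt{t_s}\rceil$ of them. For large $L$, the length of the tail is therefore at most

$$1+\frac{4\Gamma t_s+4\log t_s-\log\bar\sigma}{\log(10/9)}+\lceil\sqrt{t_s}\rceil\le40\Gamma t_s.$$

Every irregular index $j\le k$ falls under one of the following cases:

- $j$ lies in a tail;
- $j<m$, or $j$ is one of the $m$ indices following a tail;
- $j\ge m$ and $\|p_{j-m}\|>n^7$;
- $j$ is exceptional.

Using (16), (E4), and (9), we obtain

$$N_{k+1}\le\frac{40\Gamma}{c_\sigma}t_k+O(\log t_k)+\frac{2t_k}{n^2}\le\phi t_k.$$

As $t_k\ge L$, none of the requirements on $L$ depends on $k$. This proves (11), and so (12)–(15) hold for the whole run.

*Step 5: the event $\mathcal S(\delta)$ occurs.* The claim on the iterates in (a) is (14).

Offspring outside $\mathcal B$ have $f_\Omega>1/4$. An offspring $y\in\mathcal B$ equals $x_k+\sigma_kd_k^i$ by (H2), so $\sigma_k\|d_k^i\|\le1$. This forces $\sigma_k\le1/d_{\min}$, and hence $k\ge L$. By (10) and (12), $|[y-x_k]_1|\le r_k\le\delta/2$. Thus $f_\Omega(y)\ge([x_0]_1-\delta)^2$, which completes (a).

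Part (b) follows from (10), (12), and (13). The upper bound in (c) follows from (15). If there were only finitely many successes, then $\sigma_k=O(0.9^k)$. Since $2\Gamma<\log(10/9)$, all late iterations would be small and unsuccessful, contradicting (E3). ■

### 4.2 Runs that start from an arbitrary step size

**Proof of Theorem 2.1.** Take $\delta=\epsilon/2$. If $\sigma_0=\sigma_0^{\rm ES}=e^L$ with $L\ge1$, the initial state is $L$-charged. The last assertion thus follows from Proposition 4.1.

Now let $\sigma_0,\sigma_0^{\rm ES}>0$ be arbitrary, and fix $k_1\ge1$ with $0.9^{k_1}\sigma_0\le\delta/2$. Let $\mathcal O$ be an open orthant whose closure contains $x_0$, and let $v\in\mathcal O$ be a unit vector. For large $M$, consider the event that, for all $i$,

- $z_0^i\in\mathcal O$ and $\|z_0^i-Mv\|<1$;
- $u_k^i\in\mathcal O$ and $\|u_k^i\|<1$ for $1\le k<k_1$;
- $\big\|u_{k_1}^i+x_0/\|x_0\|\big\|<1/4$.

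This event has positive probability, since all the sampling distributions have full support.

Before iteration $k_1$, (H2) shows that every offspring and trial point has norm at least $\|x_0\|$. These iterations fail. At iteration $k_1$ the directions are not rescaled, and $\sigma_{k_1}\le\|x_0\|/8$. Therefore

$$\|x_0+\sigma_{k_1}d_{k_1}^i\|^2\le\|x_0\|^2-\tfrac32\sigma_{k_1}\|x_0\|+\tfrac{25}{16}\sigma_{k_1}^2\le\|x_0\|^2-\sigma_{k_1}^2.$$

This iteration succeeds. Its offspring and the new iterate are within distance $\delta$ of $x_0$.

Since $C_k\succeq c_0^kI$, the vectors $z_k^i$ with $1\le k\le k_1$ are bounded independently of $M$. As $M\to\infty$, uniformly on the event,

$$\|p_k\|=(1-c_\sigma)^{k-1}\alpha_\sigma M+O(1)\qquad(1\le k\le k_1+1).$$

For large $M$, it follows that $h_k=0$ and $\sigma_k^{\rm ES}$ increases during these iterations. Hence $q_{k_1+1}=0$ and $c_0^{k_1+1}I\preceq C_{k_1+1}\preceq O(M^2)I$. The reset gives $\sigma_{k_1+1}=\sigma_{k_1}^{\rm ES}=e^L$, where

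$$L\ge\frac{c_\sigma\alpha_\sigma}{d_\sigma\chi_n}M-O(1).$$

Because $d_\sigma\chi_n/c_\sigma<n^2$, the state at time $k_1+1$ is $L$-charged for large $M$, with $L$ as large as we wish. By Proposition 4.1, the run from that state satisfies $\mathcal S(\delta)$ with conditional probability at least $1/2$. The whole run then satisfies $\mathcal S(\epsilon)$. ■

## 5 Conclusions

Theorem 2.1 is consistent with the conditional convergence theorem of [7]. It shows that the hypotheses of that theorem on the directions cannot be deduced from Gaussian sampling with the standard CMA-ES updates. For the projection approach, it does not help to assume a perfectly conditioned quadratic objective, bound constraints, and an initial level set in the interior of the feasible region.

The example has limits. We have not estimated $n_0$. The proof needs $\lambda\approx3\log n$ to be large, so the value it would give is enormous. It relies on exact ties, on an unbounded feasible region, and on exact arithmetic without restarts or a cap on the condition number. It does not cover the search step, or variants that feed rescaled, projected, or accepted displacements into Step 4. It therefore limits what can be proved about Algorithm 2.1, and does not bear on the numerical results of [7].

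The argument uses both the unbounded growth of $\sigma_k^{\rm ES}$ and the adaptation of $C_k$ during unsuccessful iterations. We leave open whether capping the reset, or suspending Step 4 at unsuccessful iterations, restores almost sure convergence.
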